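# The Price of Convergence: An Exact Payoff Law for Multi-Agent Q-Learning in Random Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that exploration stabilises multi-agent Q-Learning whilst lowering its payoff. Proofs, however, have required specially structured games. We determine the payoff of smooth Q-Learning in network games with independent random payoffs, in the limit of many neighbours and then many actions $n$, whether or not learning converges. With little exploration, learning does not converge and the average agent earns exactly $\pi/\sqrt3$ standard deviations. From random initial Q-values, this payoff decreases along an explicit curve to $\pi/\sqrt6$ as the exploration rate rises to $\pi/(4\sqrt3\ln n)$. Beyond that rate learning converges, and the payoff drops discontinuously to zero. This threshold lies far above the stability boundary $\sqrt{e/n}$ predicted by statistical physics. Between the two, convergent and non-convergent learning coexist in the same game, and the latter earns more by a factor of order between $\sqrt n$ and $n/\ln n$.

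## 1. Introduction

The exploration rate of a learning agent governs both the stability of learning and the payoff that it achieves. In network zero-sum games and potential games, Q-Learning reaches an equilibrium (Leonardos et al., 2021; Leonardos & Piliouras, 2022), so both effects can be studied through that equilibrium. In a typical game the dynamics need not converge (Galla & Farmer, 2013), and the payoff is an average over a trajectory which is hard to describe.

Hussain et al. (2023a) took up this problem. They bounded the region in which the dynamics move, and analysed social welfare in a network Shapley game. From simulations of randomly generated games, they concluded that in most network games exploration buys convergence at the expense of welfare. Their analysis does not establish this for random games, nor say how much is lost. We therefore ask:

*How much does Q-Learning earn in a typical network game when it does not converge, and what does it cost to make it converge?*

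**Main Contributions** We answer both parts exactly for large random network games. First, we show that the size of an agent's largest Q-value obeys a one-dimensional differential equation, even whilst the strategies fluctuate (Theorem 3.1). We assume neither convergence nor stationarity.

From this equation we obtain the long-run payoff in closed form (Theorem 3.2). It decreases strictly with exploration, which confirms the conclusion of Hussain et al. (2023a) in this limit. However, the fluctuations do not shrink gradually to a point. They remain large up to an exploration rate of order $1/\ln n$, where both they and the payoff collapse.

Finally, we treat agents who begin from the uniform strategy (Theorem 4.1). They reach the payoff $\pi/\sqrt3$ only below the much smaller rate $\sqrt{e/n}$. There is therefore a wide range of rates in which initialisation decides both convergence and performance.

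**Related Work** Sufficient conditions for convergence are given by Hussain et al. (2023b) and Leonte et al. (2025). They do not describe the non-convergent regime. Kleinberg et al. (2011) and Ostrovski & van Strien (2014) give games in which non-convergent learning outperforms the equilibrium.

For random games with many actions, Galla & Farmer (2013), Sanders et al. (2018) and Hussain & Belardinelli (2024) use a fixed-point ansatz to compute a stability boundary. For independent payoffs, in our normalisation, it is $\sqrt{e/n}$. That value and the associated fixed point are due to them. Their calculations do not give the payoff of non-convergent play. Garnier-Brun et al. (2024) study rewards in a two-action random game by simulation and non-rigorous mean-field theory.

Our mean-field equation is of the type introduced for neural networks by Sompolinsky et al. (1988), and the first integral in Lemma C.3 is their device. Such equations have been derived rigorously on finite horizons (Ben Arous & Guionnet, 1995). Discontinuous transitions have been found for other random networks by examining stationary solutions (Krishnamurthy et al., 2022; Pazó, 2024). We also use the Poisson limit of the random energy model (Derrida, 1981; Ruelle, 1987), its bivariate form (Hüsler & Reiss, 1989), and the link between overlaps, variances and hypercontractivity (Chatterjee, 2014). To our knowledge, the payoff law, the threshold of order $1/\ln n$ and the coexistence regime are new even as predictions.

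## 2. Preliminaries

We study a network game of $N$ agents on an arbitrary $d$-regular graph with $d\ge\ln N$. Each agent $k$ has $n$ actions and plays a mixed strategy $\mathbf x_k$. Writing $l\sim k$ for neighbours, the reward vector, payoff and social welfare are

$$r_k(\mathbf x)=\frac1{\sqrt d}\sum_{l\sim k}A^{kl}\mathbf x_l,\qquad u_k(\mathbf x)=\langle\mathbf x_k,r_k(\mathbf x)\rangle,\qquad SW(\mathbf x)=\sum_ku_k(\mathbf x).$$

**Assumption 2.1.** The entries of the matrices $A^{kl}$, over all ordered pairs of neighbours, are independent copies of a sub-Gaussian variable with mean $0$ and variance $1$.

The normalisation only fixes units. Payoff is measured above the mean, in standard deviations of the payoff of a pure profile.

Let $\sigma(y)_i=e^{y_i}/\sum_je^{y_j}$, and let $T>0$ be the exploration rate.

**Definition 2.2** (Quantal Response Equilibrium (QRE)). A joint strategy $\mathbf x$ is a QRE if $\mathbf x_k=\sigma(r_k(\mathbf x)/T)$ for all $k$.

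**Learning Model** The smooth Q-Learning dynamic (Sato & Crutchfield, 2003; Tuyls et al., 2006) is

$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\mathbf x)-\langle\mathbf x_k,r_k(\mathbf x)\rangle+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{SQL}$$

We measure time in units of $1/T$, which leaves long-run averages unchanged. Then (SQL) is generated by

$$\dot Q_k=r_k(\mathbf x)-Q_k,\qquad\mathbf x_k=\sigma(Q_k/T).\tag{1}$$

The initial values $Q_{ki}(0)$ are independent $\mathcal N(0,\rho_0^2)$ variables, independent of the game. We call $\rho_0>0$ a *random start* and $\rho_0=0$ the *uniform start*.

**Many Neighbours** We first let $d\to\infty$ with $n$ fixed. Let $\Phi(Q)=T\ln\sum_ie^{Q_i/T}$.

**Proposition 2.3.** *There is a centred Gaussian process $Z_t\in\mathbb R^n$, unique in law, whose coordinates are independent with covariance*

$$V(s,t)=e^{-s-t}\Big(\rho_0^2+\int_0^s\!\!\int_0^te^{u+v}\kappa(u,v)\,dv\,du\Big),\qquad\kappa(s,t)=\mathbb E\langle\sigma(Z_s/T),\sigma(Z_t/T)\rangle.\tag{2}$$

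*For fixed $s,t$ and Lipschitz $\psi$, as $d\to\infty$ we have $\frac1N\sum_k\psi(Q_k(s),Q_k(t))\to\mathbb E\psi(Z_s,Z_t)$ in probability. Also, in probability,*

$$\frac1{Nt}\int_0^tSW(\mathbf x(s))\,ds\to\frac{\mathbb E\Phi(Z_t)-\mathbb E\Phi(Z_0)}t+\frac1t\int_0^t\mathbb E\langle\sigma(Z_s/T),Z_s\rangle\,ds.\tag{3}$$

Thus $\kappa(s,t)$ is the average overlap $\langle\mathbf x_k(s),\mathbf x_k(t)\rangle$. We write $TSW_n$ for the long-run *time-average social welfare per agent*. Every assertion about $TSW_n$ applies to both the lower and the upper limit, as $t\to\infty$, of the right side of (3).

**Definition 2.4** (Settling and Wandering). Q-Learning *settles* if $\kappa(s,s)+\kappa(t,t)-2\kappa(s,t)\to0$ as $s,t\to\infty$. It *wanders* if, for all large $t$,

$$\kappa(t,t)\ge1/4\qquad\text{and}\qquad\kappa(s,t)\le n^{-1/6}\ \text{ for all }s\le t-1.$$

Settling means that strategies converge in mean square. The mean-square error in the QRE equations then tends to zero (Appendix B). Wandering means that agents hold concentrated strategies which are almost orthogonal to those held at any time up to $t-1$. For large $n$ it excludes both fixed points and cycles.

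## 3. Convergence and Performance

We now let $n$ grow, with $T$ and $\rho_0$ depending on $n$. Put

$$L=\ln n,\qquad\rho_t=\sqrt{V(t,t)},\qquad w_n(t)=\rho_t\sqrt{2L}.$$

To leading order, $w_n(t)$ is an agent's largest Q-value. Throughout this section,

$$2TL\to\theta\in[0,\infty],\qquad w_n(0)\to w_0\in(0,\infty].\tag{4}$$

Initial Q-values of any fixed positive variance correspond to $w_0=\infty$.

**Dynamics** Our first result reduces the system to one equation.

**Theorem 3.1.** *If $w_0<\infty$, then $w_n$ converges, uniformly on bounded intervals, to the solution of*

$$\dot w=-w+\frac\pi{\sqrt3}\sqrt{\Big(1-\frac{\theta^2}{w^2}\Big)_+},\qquad w(0)=w_0.\tag{5}$$

We sketch the proof here and give it in full in Appendix C. When $m=\theta/w<1$, an agent concentrates on a few top actions. These are replaced once the correlation between old and new Q-values falls by order $1/L$. At correlation $1-z/4L$, the overlap tends to a function $K_m(z)$. The integral of $K_m$ is twice the variance of a soft maximum of Poisson points, and equals $\frac{\pi^2}3(1-m^2)$.

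We then show that the Q-values change mainly by rotation, rather than by growth in their existing direction. As a result, in time units of $w/2L$, equation (2) becomes

$$z(r,r')=2\iint_{r\le a\le b\le r'}K_m(z(a,b))\,da\,db.\tag{6}$$

This equation does not involve the past before time $r$, and it has a unique solution. The overlap along that solution integrates to $(\int K_m)^{1/2}$, which is the second term in (5).

**Performance** Let $\theta_c=\pi/(2\sqrt3)$. For $\theta>\theta_c$, the right side of (5) is always negative. For $\theta\le\theta_c$, it is positive exactly between the two values

$$w_\pm(\theta)=\theta_c\Big(\sqrt{1+\theta/\theta_c}\pm\sqrt{1-\theta/\theta_c}\Big).$$

The next theorem is our main result. In it, $t\to\infty$ before $n\to\infty$.

**Theorem 3.2.** *Suppose that (4) holds.*

1. *If $\theta<\theta_c$ and $w_0>w_-(\theta)$, then Q-Learning wanders for all large $n$, and*
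$$TSW_n\to w_+(\theta)=\frac\pi{\sqrt6}\sqrt{1+\sqrt{1-12\theta^2/\pi^2}}.$$
2. *If $\theta>\theta_c$, or if $\theta\le\theta_c$ and $w_0<w_-(\theta)$, then Q-Learning settles for all large $n$, and $TSW_n\sim1/(nT)$.*

**Discussion.** Take initial Q-values of unit variance. As $T$ rises from $0$ to

$$T_c=\frac{\pi}{4\sqrt3\,\ln n},$$

the payoff decreases strictly from $\pi/\sqrt3\approx1.81$ to $\pi/\sqrt6\approx1.28$. Just above $T_c$ it is of order $(\ln n)/n$. So about 29% of the payoff is lost before exploration delivers convergence, and all the rest is lost when it does.

The proof also shows that the long-run self-overlap $\kappa(t,t)$ tends to $1-\theta/w_+(\theta)$. This decreases with exploration, but exceeds $1-1/\sqrt2$ right up to the threshold.

## 4. Non-Convergence Improves Payoff Performance

Theorem 3.2 requires initial Q-values with some spread. We now show that learning can also reach the high payoff from the uniform start.

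**Theorem 4.1.** *Let $\rho_0=0$ and $T\sqrt n\to\tau\in[0,\infty]$.*

1. *If $\tau<\sqrt e$, then Q-Learning wanders for all large $n$, and $TSW_n\to\pi/\sqrt3$.*
2. *If $\tau>\sqrt e$, then Q-Learning settles for all large $n$, and $TSW_n\sim e^q/(nT)$, where $q\in[0,1)$ solves $qe^{-q}=\tau^{-2}$.*

The second part recovers the fixed point predicted by Galla & Farmer (2013) and Sanders et al. (2018), whose payoff is below $\sqrt{e/n}$. The first part identifies what replaces it. The two theorems give the following picture.

| Exploration rate | Uniform start | Random start, unit variance |
|---|---|---|
| below $\sqrt{e/n}$ | wanders, earns $\pi/\sqrt3$ | wanders, earns $\pi/\sqrt3$ |
| between $\sqrt{e/n}$ and $T_c$ | settles, earns $e^q/(nT)$ | wanders, earns $w_+(\theta)$ |
| above $T_c$ | settles, earns $1/(nT)$ | settles, earns $1/(nT)$ |

The middle row compares the two behaviours with the game and the exploration rate held fixed.

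**Corollary 4.2.** *If $T\sqrt n\to\tau>\sqrt e$ and $2T\ln n\to\theta<\theta_c$, then the non-convergent trajectory from a unit-variance start earns $(1+o(1))\,w_+(\theta)e^{-q}\,nT$ times as much as the convergent trajectory from the uniform start.*

*Remark 4.3.* The limits are taken in the order $d$, $t$, $n$. We make no claim about $t\to\infty$ in a fixed finite game, about small $n$, or about parameters exactly at a threshold. Corollary 4.2 concerns the equilibrium which Q-Learning finds, and not the best equilibrium of the game.

## 5. Conclusion

In large random network games, the trade-off between convergence and performance follows an exact law. Non-convergent Q-Learning earns between $\pi/\sqrt6$ and $\pi/\sqrt3$ standard deviations, whatever the regular graph or sub-Gaussian payoff distribution. In each convergent regime above, the payoff vanishes as the number of actions grows. Moreover, ensuring convergence from a random start takes a factor of order $\sqrt n/\ln n$ more exploration than the stability boundary suggests.

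Two extensions remain open. At bounded degree, the overlaps of an agent's neighbours no longer average out. With correlated payoffs, an agent's past actions feed back into its own rewards. We expect both effects to change the constants.

## A. The Overlap of Two Boltzmann Strategies

Let $X,X'$ be standard Gaussian vectors in $\mathbb R^n$ whose coordinate pairs are independent with correlation $\alpha$. Put $x=\sigma(\beta X)$ and $x'=\sigma(\beta'X')$, and let $\Sigma$ be the covariance matrix of $(\beta X_1,\beta'X_1')$. Define

$$\Psi(\Sigma)=\mathbb E\langle x,x'\rangle,\qquad G(\beta)=(n\,\mathbb E|x|^2)^{1/2}=\|nx_1\|_2\in[1,\sqrt n].$$

Distances between covariance matrices are measured by the largest entry.

**Lemma A.1.**

*(a) $\ln\Psi$ is 3-Lipschitz. On any fixed bounded convex set of covariance matrices, $n\Psi(\Sigma)\to e^{\Sigma_{12}}$ uniformly, and the Lipschitz constant of $\Psi$ is at most $\sup\Psi+O(n^{-2})$.*

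*(b) $G$ is nondecreasing, and $\frac18e^{\min(\beta^2,L/2)}\le G(\beta)^2\le e^{2\beta^2}$.*

*(c) If $\alpha\ge0$, then*
$$\Psi(\Sigma)\le\frac1n\big(G(\beta)G(\beta')\big)^{1-(1-\alpha^2)/4}\le n^{-(1-\alpha^2)/4}.$$

*Proof.* (a) The Laplacian of $\sigma_i$ is $2\sigma_i(|\sigma|^2-\sigma_i)$. Gaussian interpolation therefore gives

$$\frac{\partial\Psi}{\partial\Sigma_{11}}=\mathbb E\sum_ix_ix_i'(|x|^2-x_i),\qquad\frac{\partial\Psi}{\partial\Sigma_{12}}=\mathbb E\operatorname{tr}\big(\nabla\sigma(\beta X)\nabla\sigma(\beta'X')\big),$$

and similarly for $\Sigma_{22}$. As $0\preceq\nabla\sigma\preceq\operatorname{diag}\sigma$, all three derivatives are at most $\Psi$ in absolute value.

The AM–GM inequality gives $nx_1\le e^{\beta(X_1-\bar X)}$, where $\bar X$ is the mean coordinate. So every moment of $nx_1$ is bounded when $\beta$ is bounded, and the diagonal derivatives are $O(n^{-2})$. By the law of large numbers, $nx_1\to e^{\beta X_1-\beta^2/2}$. Hence $n\Psi=\mathbb E[nx_1\cdot nx_1']\to e^{\Sigma_{12}}$. The Lipschitz bound makes this convergence uniform.

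(b) The derivative of $\ln|x|^2$ in $\beta$ is $2\langle\sigma(2\beta X)-\sigma(\beta X),X\rangle\ge0$. The upper bound follows from the AM–GM estimate. For the lower bound, put $U=e^{\beta X_1-\beta^2/2}$. Jensen's inequality, conditionally on $X_1$, gives

$$G^2\ge\mathbb E\frac{U^2}{(1+U/n)^2}\ge\tfrac14\mathbb E[U^2;U\le n]=\tfrac14e^{\beta^2}\,\mathbb P\big(\beta X_1+\tfrac32\beta^2\le L\big).$$

This is at least $e^{\beta^2}/8$ when $\beta^2\le L/2$. Monotonicity covers larger $\beta$.

(c) Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb Ef(X)g(X')\le\|f\|_{1+\alpha}\|g\|_{1+\alpha}$. Since $\|nx_1\|_1=1$, Hölder's inequality gives $\|nx_1\|_{1+\alpha}\le G^{1-\lambda}$, where $\lambda=\frac{1-\alpha}{1+\alpha}\ge\frac{1-\alpha^2}4$. Apply this to $nx_1$ and $nx_1'$. □

**Lemma A.2.** *For each $m\in[0,1)$ there is a continuous, convex, nonincreasing function $K_m\ge0$ on $[0,\infty)$ with*

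$$K_m(0)=1-m,\qquad\int_0^\infty K_m=\frac{\pi^2}3(1-m^2),$$

*such that the following holds, with $K_m=0$ for $m\in[1,\infty]$. Suppose that $\sqrt{2L}/\beta$ and $\sqrt{2L}/\beta'$ tend to $m$, that $\alpha\ge0$, and that $2L(1-\alpha^2)\to z<\infty$. Then $\Psi(\Sigma)\to K_m(z)$. If $m<1$, then also $\mathbb E\langle x,X\rangle\sim\sqrt{2L}$.*

*Proof.* Suppose first that $m<1$. Let $\varphi$ be the normal density, and define $b\sim\sqrt{2L}$ by $n\varphi(b)=b$. Put $\xi_i=b(X_i-b)$ and $\xi_i'=b(X_i'-b)$. Then $x=\sigma(\xi/m_n)$ with $m_n=b/\beta\to m$.

*The limit.* The points $\xi_i$ have intensity $e^{-a-a^2/2b^2}da\le e^{-a}da$. Given $\xi_i=a$, the law of $\xi_i'$ tends to $\mathcal N(a-z/2,z)$. The same holds with the roles exchanged. So on each set $\{\max(a,a')>-y\}$, the pairs $(\xi_i,\xi_i')$ converge to a Poisson process with intensity $e^{-a}da\,\mathcal N(a-z/2,z)(da')$.

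Fix $m_1\in(m,1)$. For large $n$, the weight which $x$ gives to points below $-y$ is at most

$$e^{-\max\xi/m_1}\sum_{\xi_i\le-y}e^{\xi_i/m_1}.$$

The maximum is tight, and the mean of the sum is at most $\int_{-\infty}^{-y}e^{a/m_1-a}da$, which vanishes as $y\to\infty$. The same applies to $x'$. Hence $\Psi$ converges to the expected overlap of the Boltzmann weights of the Poisson process, which we call $K_m(z)$. For $m=0$, all weight is on the maximiser.

Convergence along every sequence $z_n\to z$ implies that $K_m$ is continuous. When $\beta=\beta'$, the Hermite expansion makes $\Psi$ a power series in $\alpha$ with nonnegative coefficients. Taking $\alpha=1-z/4L$ shows that $K_m$ is convex and nonincreasing. The identity $K_m(0)=1-m$ is the standard formula for the expected sum of squared Poisson–Dirichlet weights (Ruelle, 1987).

*The integral.* The same truncation shows that $S_n=m_n\ln\sum_ie^{\xi_i/m_n}$ converges in law to its Poisson analogue $S$. For $y>0$, a union bound and Markov's inequality give

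$$\mathbb P(S_n>y)\le e^{-y}+e^{-y/m_n}\int_{-\infty}^ye^{a/m_n-a}da=\frac{e^{-y}}{1-m_n}.$$

Also $\mathbb P(S_n<-y)\le\mathbb P(\max\xi<-y)$. The latter is log-concave in $y$ and converges to $\exp(-e^y)$, so for large $n$ it is at most $e^{-y}$ for all $y\ge1$. Hence $\operatorname{Var}S_n\to\operatorname{Var}S$.

In the Poisson limit, let $\gamma,\gamma_i$ be independent standard Gumbel variables, each of variance $\pi^2/6$. Given $\xi$, the variable $\max_i(\xi_i+m\gamma_i)$ has the law of $S+m\gamma$. Unconditionally, the points $\xi_i+m\gamma_i$ are Poisson with intensity proportional to $e^{-a}$, so their maximum is a shifted Gumbel variable. Thus $\operatorname{Var}S=\frac{\pi^2}6(1-m^2)$.

The Gaussian identity $\operatorname{Var}f(X)=\int_0^1\mathbb E\langle\nabla f(X),\nabla f(X')\rangle\,d\alpha$ gives $\operatorname{Var}S_n=b^2\int_0^1\Psi\,d\alpha$, with $\beta'=\beta$. Substitute $\alpha=1-z/4L$. Lemma A.1(c) bounds the integrand by $e^{-z/16}$, so dominated convergence gives $\operatorname{Var}S=\frac12\int K_m$.

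*The remaining claims.* Let $h\le L$ be the entropy of $x$. Then $\max X-h/\beta\le\langle x,X\rangle\le\max X$. A tight number of points carries all but an arbitrarily small weight, so $\mathbb Eh=o(L)$. Hence $\mathbb E\langle x,X\rangle\sim\sqrt{2L}$.

Finally, if $m\ge1$, then Cauchy–Schwarz and the monotonicity of $G$ give $\limsup\Psi\le K_{m'}(0)=1-m'$ for every $m'<1$. □

## B. Proof of Proposition 2.3

Fix $n$, $T$, $\rho_0$ and a finite horizon. By Lemma A.1(a), $\Psi$ is Lipschitz. Picard iteration on continuous positive semidefinite kernels therefore gives a unique solution of (2).

Let $\mathbf A$ be the matrix with blocks $A^{kl}/\sqrt d$ for $l\sim k$, and zero blocks otherwise. Corollary 3.3 of Bandeira & van Handel (2016) applies to matrices whose entries are independent centred sub-Gaussian variables multiplied by scalars $b_{ij}$. It bounds the expected operator norm by a constant times the sum of two terms: the largest Euclidean row or column norm of $(b_{ij})$, and $\max|b_{ij}|$ times the square root of the logarithm of the dimension. Thus

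$$\mathbb E\|\mathbf A\|\le C\big(\sqrt n+\sqrt{\ln(Nn)/d}\big)=O(1).$$

Put $p_k(t)=\int_0^te^{s-t}\mathbf x_k(s)\,ds$. Then (1) reads

$$Q_k=e^{-t}Q_k(0)+(\mathbf Ap)_k,\qquad\dot p_k=\sigma(Q_k/T)-p_k.$$

Each $p_k$ lies in the compact set $\mathcal P$ of 2-Lipschitz paths in the unit ball.

**Step 1: removing feedback.** Fix a pair of agents $S$. For $\phi\in\mathcal P^S$, let $p^\phi$ solve the equations of the other agents when $p_S$ is replaced by $\phi$. These paths are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the other agents' rows of $\mathbf A$ and their initial values. If those rows have operator norm at most $M$, Gronwall's inequality gives

$$\sum_{l\notin S}|p_l^\phi(t)-p_l^{\phi'}(t)|^2\le C_M\|\phi-\phi'\|_\infty^2.\tag{7}$$

For $k\in S$, let $Y_k^\phi(t)=d^{-1/2}\sum_{l\sim k,\,l\notin S}A^{kl}p_l^\phi(t)$. The matrices in this sum are independent of $\mathcal F$. So on the same event, $Y_k^\phi(t)-Y_k^0(t)$ has conditional second moment $O(1/d)$ for each fixed $\phi$. When $\|\mathbf A\|\le M$, it is also Lipschitz in $\phi$, with a constant independent of $d$.

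Taking a finite net of $\mathcal P^S$, and then $M$ large, shows that $\sup_\phi|Y_k^\phi(t)-Y_k^0(t)|\to0$ in probability. The true trajectory corresponds to $\phi=p_S$, and an edge inside $S$ contributes $O_{\mathbb P}(d^{-1/2})$. Hence, uniformly over $S$,

$$Q_k(t)=e^{-t}Q_k(0)+Y_k^0(t)+o_{\mathbb P}(1),\qquad k\in S.\tag{8}$$

**Step 2: averaging.** Define

$$V_k(s,t)=\rho_0^2e^{-s-t}+\frac1d\sum_{l\sim k}\langle p_l(s),p_l(t)\rangle.$$

Given $\mathcal F$, the main terms of (8) are independent across the two agents and across coordinates. By (7), their covariance is $V_k+o_{\mathbb P}(1)$. The payoff entries have coefficients at most $d^{-1/2}$, so Lindeberg's central limit theorem applies uniformly.

For bounded Lipschitz $\psi$, let $\bar\psi(V_k)$ be its expectation under the Gaussian law with covariance $V_k$ at times $s,t$. Put $\varepsilon_k=\psi(Q_k(s),Q_k(t))-\bar\psi(V_k)$. The previous paragraph gives $\max_{k\ne k'}|\mathbb E\varepsilon_k\varepsilon_{k'}|\to0$. So averages of $\varepsilon_k$ over deterministic sets of at least $d$ agents vanish uniformly in $L^2$.

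**Step 3: closing the equation.** Apply Step 2 to each neighbourhood, with $\psi(Q,Q')=\langle\sigma(Q/T),\sigma(Q'/T)\rangle$. Let $E(t)=\max_k\sup_{u,v\le t}\mathbb E|V_k(u,v)-V(u,v)|$. Bounded convergence and the Lipschitz property of $\Psi$ give

$$E(t)\le o(1)+C\int_0^tE(u)\,du.$$

Hence $E(t)\to0$, which proves the claim for bounded $\psi$. It extends to Lipschitz $\psi$ by truncation, because $\frac1N\sum_k|Q_k(t)|^2$ is tight.

By (1), $u_k=\frac d{dt}\Phi(Q_k)+\langle\sigma(Q_k/T),Q_k\rangle$. Both functions of $Q_k$ here are Lipschitz, and their averages over agents have tight Lipschitz constants in time. This proves (3). □

To justify the comment after Definition 2.4, note that $r-Q=\mathbf A(\mathbf x-p)-e^{-t}Q(0)$. If Q-Learning settles, then $\frac1N|\mathbf x-p|^2\to0$ as $d\to\infty$ and then $t\to\infty$. Hence $\frac1N\sum_k|\mathbf x_k-\sigma(r_k/T)|^2\to0$ in the same limit.

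## C. Proof of Theorem 3.1

Regard $F_t=\sigma(Z_t/T)$ as a vector in the Hilbert space of square-integrable random vectors, so that $\langle F_s,F_t\rangle=\kappa(s,t)\in[0,1]$. Adjoin a unit vector $e_0$ orthogonal to this space, and set

$$H_t=\rho_0e_0+\int_0^te^uF_u\,du,\qquad R_t=|H_t|^2,\qquad\ell_t=\int_0^te^u|F_u|\,du,\qquad\beta_t=\frac{\rho_t}T.$$

By (2), $\langle H_s,H_t\rangle=e^{s+t}V(s,t)$. In particular, $2LR_t=e^{2t}w_n(t)^2$. For $0<s\le t$, let $\alpha(s,t)\ge0$ be the cosine of the angle between $H_s$ and $H_t$, which is the correlation of $Z_s$ and $Z_t$. Define

$$D(s,t)=|H_t-H_s|^2,\qquad\chi(s,t)=\frac{\langle H_s,H_t-H_s\rangle}{\sqrt{R_sR_t}},\qquad\chi^*(t)=\sup_{0<s\le t}\chi(s,t).$$

The function $\chi^*$ is continuous for $t>0$, since $\sqrt{R_t}\chi^*(t)$ changes by no more than $\ell_t$ does. Expanding the inner products gives

$$R_t=R_s+D+2\chi\sqrt{R_sR_t},\qquad1-\alpha^2=D/R_t-\chi^2.\tag{9}$$

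Let $\mu$ be the measure $e^{u+v}\kappa(u,v)\,du\,dv$. Then $D(s,t)=\mu([s,t]^2)$ and $\langle H_s,H_t-H_s\rangle=\mu([0,s]\times[s,t])$. As $\mu\ge0$, the function $R_t$ is nondecreasing and $D$ increases with the interval.

For any time $a$ and any $\delta>0$,

$$\mu\{(u,v):u\le a\le v,\ D(u,v)\le\delta\}\le\delta.\tag{10}$$

Indeed, on any finite horizon this set lies in a rectangle $[u_*,a]\times[a,v_*]$ with $D(u_*,a)\le\delta$ and $D(a,v_*)\le\delta$. The rectangle has measure $\langle H_a-H_{u_*},H_{v_*}-H_a\rangle\le\delta$.

The next lemma shows that a small bound on $\chi$ improves itself.

**Lemma C.1.** *Let $0<s\le t$ and $0<\delta\le1$. Suppose that $\chi^*(v)^2\le\delta/8$ for all $0<v\le t$ with $\beta_v\ge\delta\beta_t$. Then*

$$\chi(s,t)\le2\delta+\min\Big\{\frac{n^{-\delta/32}}{\rho_s\rho_t},\ \frac{\ell_s\ell_t}{\sqrt{R_sR_t}}\,G(\delta\beta_t)^{-\delta/32}\Big\}.$$

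*Proof.* We divide the pairs $(u,v)\in[0,s]\times[s,t]$ into three parts.

The pairs with $R_v<\delta^2R_t$, if any, form a rectangle $[0,s]\times[s,t')$ with $R_{t'}=\delta^2R_t$. Its measure is at most $\langle H_s,H_{t'}\rangle\le\delta\sqrt{R_sR_t}$.

The pairs with $D(u,v)\le\delta R_s$ have measure at most $\delta R_s$, by (10).

Every other pair has $\beta_v\ge\delta\beta_t$ and

$$\sqrt{R_v}\le\sqrt{R_s}+\sqrt{D(u,v)}\le2\sqrt{D(u,v)/\delta}.$$

So (9) gives $1-\alpha(u,v)^2\ge\delta/4-\delta/8=\delta/8$. By Lemma A.1(c), $\kappa(u,v)$ is then at most $n^{-\delta/32}$, and also at most $|F_u||F_v|G(\delta\beta_t)^{-\delta/32}$. Integrating these bounds completes the proof. □

Call a time $t$ *regular* if $\chi^*(t)\le L^{-2/3}$.

**Lemma C.2.** *For large $n$, if $w_n\ge1/L$ on $[0,t]$, then every time in $(0,t]$ is regular.*

*Proof.* Here $\rho_0>0$, so $\chi^*(v)\to0$ as $v\to0$. Suppose that $\chi^*$ first reaches $L^{-2/3}$ at a time $t'\le t$. Lemma C.1 applies with $\delta=L^{-2/3}/4$, and gives

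$$\chi^*(t')\le\tfrac12L^{-2/3}+2L^3e^{-L^{1/3}/128}<L^{-2/3}.$$

This is a contradiction. □

**Lemma C.3.** *Let $m<1$. On any triangle $0\le r\le r'\le U$, equation (6) has exactly one continuous nonnegative solution. It has the form $\zeta(r'-r)$, where $\zeta$ does not depend on $U$ and*

$$\int_0^\infty K_m(\zeta(r))\,dr=\frac\pi{\sqrt3}\sqrt{1-m^2}.$$

*Proof.* Write $K=K_m$. Let $\zeta$ solve $\zeta''=2K(\zeta)$ with $\zeta(0)=\zeta'(0)=0$. Then $\zeta(r'-r)$ solves (6). We have $\zeta\to\infty$ and $(\zeta')^2=4\int_0^\zeta K$. Hence $\int_0^\infty K(\zeta)=\zeta'(\infty)/2=(\int_0^\infty K)^{1/2}$, which Lemma A.2 evaluates.

For uniqueness, choose $h_0>0$ with $K(h_0^2)>K(0)/2$. At lags $h=r'-r\le h_0$, every solution satisfies $K(h_0^2)h^2\le z\le h^2$. For two solutions, let $\eta=\sup|z-\tilde z|/h^2$ over these lags. Convexity bounds the absolute slope of $K$ to the right of $a$ by $(K(0)-K(a))/a$. Therefore

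$$|K(z)-K(\tilde z)|\le\lambda\eta,\qquad\lambda=K(0)/K(h_0^2)-1<1.$$

Equation (6) gives $\eta\le\lambda\eta$, so $\eta=0$. At larger lags, both solutions lie in $[\zeta(h_0),\infty)$, where $K$ is Lipschitz. Gronwall's inequality in the lag completes the proof. □

**Proposition C.4.** *Suppose that $2TL\to\theta\in[0,\infty]$. Let $a_n$ be any times such that $(a_n,a_n+1]$ is regular and $w_n(a_n)\to\omega\in(0,\infty]$.*

1. *If $\omega<\infty$, then $w_n(a_n+\cdot)$ converges uniformly on $[0,1]$ to the solution of (5) started at $\omega$.*
2. *If $\omega=\infty$, then $w_n(a_n+1)/w_n(a_n)\to1/e$.*

*Proof.* Replace $H_t$ by $e^{-a_n}H_{a_n+t}$, so that the interval is $[0,1]$. Put $\varepsilon=\sqrt{R_1/L}$. Regularity, (9) and Lemma A.1(c) give, for $0\le s\le t\le1$,

$$R_t=R_s+D(s,t)+o(R_t),\qquad2L(1-\alpha^2)=\frac{2LD(s,t)}{R_t}+o(1),\qquad\kappa(s,t)\le2e^{-D(s,t)/4\varepsilon^2}.\tag{11}$$

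**Step 1: long lags.** Consider pairs in $[0,1]^2$ with $2^j\varepsilon\le v-u<2^{j+1}\varepsilon$, where $j\ge1$. They cover an area of at most $2^j\varepsilon$.

Those with $D(u,v)>8j\varepsilon^2$ have $\kappa\le2e^{-2j}$, and so have $\mu$-measure at most $C2^{-j}\varepsilon$. Every other pair straddles a point of the grid $2^j\varepsilon\mathbb Z$. If there are any such pairs, the grid has at most $2/(2^j\varepsilon)$ points in $[0,1]$. By (10), each point accounts for measure at most $8j\varepsilon^2$. Summing over $j\ge J\ge1$ gives

$$\mu\{(u,v)\in[0,1]^2:v-u\ge2^J\varepsilon\}\le C\varepsilon J2^{-J}.\tag{12}$$

Using $\kappa\le1$ at shorter lags, we obtain

$$D(s,t)\le C\varepsilon\big(2^J(t-s)+J2^{-J}\big).\tag{13}$$

**Step 2: compactness.** By (11) and (13),

$$(1-o(1))LR_1\le LR_0+C\sqrt{LR_1}.$$

If $\omega=\infty$, this gives $R_1/R_0\to1$, which is the second claim. Otherwise $LR_1$ is bounded, and $\varepsilon$ is of order $1/L$. Then (11) and (13) make $LR_t$ asymptotically equicontinuous. Pass to a subsequence along which $w_n$ converges uniformly to a continuous function $w>0$.

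**Step 3: short lags.** Fix $v\in(0,1]$. Put $m=\theta/w(v)$ and $h=w(v)/2L$. For bounded $0\le r\le r'$, define

$$z_n(r,r')=e^{-2v}h^{-2}D(v-hr',v-hr).$$

These functions are uniformly Lipschitz. Let $z$ be any subsequential limit. By (11), the quantity $2L(1-\alpha^2)$ at the times $v-hr'$ and $v-hr$ tends to $z(r,r')$. At both times, $\sqrt{2L}/\beta\to m$. So Lemma A.2 gives $\kappa(v-hr',v-hr)\to K_m(z(r,r'))$.

Since $D(s,t)=\mu([s,t]^2)$, it follows that $z$ solves (6). If $m<1$, Lemma C.3 identifies $z$. Hence, for fixed $U$,

$$4L\int_{v-U/L}^ve^{u+v}\kappa(u,v)\,du\to2e^{2v}w(v)\int_0^{2U/w(v)}K_m(\zeta(r))\,dr.$$

If $m\ge1$, the limit is zero.

**Step 4: the limit equation.** By (11), $e^{2t}w_n(t)^2=\omega^2+2LD(0,t)+o(1)$. Integrate Step 3 over $v$ by bounded convergence. Then let $U\to\infty$, using (12) and Lemma C.3. This yields

$$e^{2t}w(t)^2=\omega^2+2\int_0^te^{2v}w(v)\frac\pi{\sqrt3}\sqrt{\big(1-\theta^2/w(v)^2\big)_+}\,dv,$$

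which is (5). The right side of (5) is continuous on $(0,\infty)$. It is locally Lipschitz except at $w=\theta$, where it is nonzero. So the solution is unique, and the whole sequence converges. □

*Proof of Theorem 3.1.* As $R_t$ is nondecreasing, $w_n(t)\ge e^{-t}w_n(0)$. By Lemma C.2, any bounded interval is regular for large $n$. Apply Proposition C.4 to successive unit intervals. □

## D. Proof of Theorem 3.2

**Lemma D.1.** *Let $\mathcal S_B$ be the set of $2\times2$ covariance matrices with diagonal entries at most $B$. Suppose that, on $\mathcal S_B$, the function $\Psi/T^2$ is less than $B$ and has Lipschitz constant $\lambda<1$. If $\beta_t^2\le B$ at some time, then Q-Learning settles and*

$$TSW_n=Tq_n(1-T^2q_n),$$

*where $q_n$ is the unique solution in $[0,B]$ of $q_n=G(\sqrt{q_n})^2/(nT^2)$.*

*Proof.* We have $\dot\beta\le-\beta+|F_t|/T$, which is negative when $\beta^2=B$. So $\beta_t^2\le B$ from then on. The fixed point $q_n$ exists and is unique by contraction.

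Let $\eta=\limsup_{s,t\to\infty}|V(s,t)/T^2-q_n|$. Equation (2) gives $\eta\le\lambda\eta$, so $\eta=0$. Hence $\kappa(s,t)\to T^2q_n$, and Q-Learning settles.

Gaussian integration by parts gives $\mathbb E\langle\sigma(Z_t/T),Z_t\rangle=T\beta_t^2(1-\kappa(t,t))$. The first term in (3) vanishes as $t\to\infty$, because $\rho_t\le\max(\rho_0,1)$. This gives the stated value. □

Proposition C.4 holds for arbitrary sequences $a_n$, and along subsequences of $n$. This has two consequences for regular unit intervals $(a,a+1]$.

- The approximation by (5) is uniform over all such intervals with $w_n(a)$ in a given compact subset of $(0,\infty)$.
- There is an $M\ge6$ such that, for large $n$, $w_n(a)\ge M$ implies $w_n(a)/e\le w_n(a+1)\le w_n(a)/2$.

If $w_0=\infty$, the second fact brings $w_n$ into $[M/e,M]$, and $M/e>\pi/\sqrt3$. In all the iterations used here, $w_n$ starts each unit interval above a positive constant. It can fall by at most a factor $e$ during that interval, so Lemma C.2 supplies regularity inductively.

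**Part 1.** Let $I=[w_+-\eta,w_++\eta]$, with $\eta>0$ small. The flow of (5) carries any compact subset of $(w_-,\infty)$ into the interior of $I$ in bounded time. It preserves $I$, and maps $I$ into its interior in unit time.

So for large $n$, the function $w_n$ enters $I$, is in $I$ after every further unit of time, and stays within $2\eta$ of $w_+$ in between. Therefore

$$\lim_{n\to\infty}\limsup_{t\to\infty}|w_n(t)-w_+|=0.$$

As $\theta/w_+<1/\sqrt2$, Lemma A.2 gives, in the same double limit,

$$\mathbb E\langle\sigma(Z_t/T),Z_t\rangle\to w_+,\qquad\kappa(t,t)\to1-\theta/w_+>1/4.$$

By (3), $TSW_n\to w_+$. For large $t$ and $0<s\le t-1$, regularity and (9) give

$$1-\alpha(s,t)^2\ge\frac{D(t-1,t)}{R_t}-o(1)=1-e^{-2}-o(1)\ge\frac23.$$

Lemma A.1(c) yields $\kappa(s,t)\le n^{-1/6}$, and continuity covers $s=0$. So Q-Learning wanders.

**Part 2.** Here $\theta>0$, and the relevant solutions of (5) tend to zero. So for large $n$ there is a time at which $w_n\le\min(\theta,1)/5$. At that time $\beta^2=2Lw_n^2/(2TL)^2\le L/8$.

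On $\mathcal S_{L/8}$, Lemma A.1 and Cauchy–Schwarz show that $\Psi\le n^{-3/4}$ and that $\Psi$ is $3n^{-3/4}$-Lipschitz. Since $1/T=O(L)$, Lemma D.1 applies with $B=L/8$, and $q_n\le T^{-2}n^{-3/4}\to0$. Hence $G(\sqrt{q_n})\to1$, so $q_n\sim1/(nT^2)$ and $TSW_n\sim1/(nT)$. □

## E. Proof of Theorem 4.1

Write $\tau_n=T\sqrt n$.

**Part 2.** By Lemma A.1(a), on $\mathcal S_1$ both $\Psi/T^2$ and its Lipschitz constant are at most $(e+o(1))/\tau_n^2<1$. So Lemma D.1 applies with $B=1$, and $\tau_n^2q_n=(1+o(1))e^{q_n}$. Hence $q_n\to q$ and $TSW_n\sim e^q/(nT)$.

**Part 1.** We show that $w_n$ reaches a positive constant, and that all later times are regular. Put $y_t=e^{-t}H_t/T$. For large $n$,

$$y_0=0,\qquad|y_t|=\beta_t,\qquad\dot y_t=F_t/T-y_t,\qquad|F_t|/T=G(\beta_t)/\tau_n\ge G(\beta_t)/2.$$

Below, $c$ and $C$ denote positive absolute constants.

**Step 1: a lower bound on growth.** Let $\Lambda(\beta)=(1+\beta)^2$ for $\beta\le L$, and $\Lambda(\beta)=\sqrt L$ for $\beta>L$. We claim that

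$$\dot\beta_t+\beta_t\ge\frac{c\,|F_t|}{T\Lambda(\beta_t)}.\tag{14}$$

We use two facts.

First, $\beta_t\le C|F_t|/T$. For $\beta_t\le L$, this follows from Lemma A.1(b). For $\beta_t>L$, Lemma A.2 gives $|F_t|\ge1/2$, whilst $T\beta_t=\rho_t\le1$.

Second, for $c$ small enough,

$$|y_u-y_t|\le c\beta_t/\Lambda(\beta_t)\quad\Longrightarrow\quad|F_u-F_t|<|F_t|/2.$$

For $\beta_t\le L$, the entries of the Gram matrix of $y_u,y_t$ are within $3c$ of $\beta_t^2$, so this follows from Lemma A.1(a). For $\beta_t>L$, we have $2L(1-\alpha^2)\le2c^2$, so it follows from Lemma A.2 with $m=0$, since $K_0$ is continuous and $K_0(0)=1$.

Now let $s\ge\max(0,t-1)$ be minimal such that $|F_u-F_t|\le|F_t|/2$ on $[s,t]$. On this interval, $\kappa(u,t)\ge|F_t|^2/2$ and $|\dot y_u|\le C|F_t|/T$. Moreover,

$$(t-s)|F_t|/T\ge c\beta_t/\Lambda(\beta_t).$$

If $s=t-1$, this follows from the first fact. Otherwise either $s=0$ or $|F_s-F_t|=|F_t|/2$. In both cases $|y_t-y_s|\ge c\beta_t/\Lambda(\beta_t)$, and the bound on $|\dot y|$ gives the inequality.

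Since $\kappa\ge0$, we conclude that

$$\beta_t(\dot\beta_t+\beta_t)=\frac{\langle y_t,F_t\rangle}T\ge\frac{(t-s)|F_t|^2}{2eT^2},$$

which proves (14).

**Step 2: escape.** By (14) and the lower bounds on $|F_t|$, there are absolute constants $B_0\ge1$ and $c_0>0$ such that, for large $n$,

$$\dot\beta_t\ge\beta_t\qquad\text{whenever }\beta_t\ge B_0\text{ and }w_n(t)\le c_0.\tag{15}$$

Suppose that $\beta_t<B_0$ for all $t$, and let $\nu=\liminf_{s,t\to\infty}\langle y_s,y_t\rangle\ge0$. Equation (2) and Lemma A.1(a) give $\tau_n^2\nu\ge(1-o(1))e^\nu$. This is impossible, because $e^\nu\ge\max(1,e\nu)$ and $\tau^2<e$.

So $\beta$ reaches $B_0$ at a first time $t_0$. By (15), it then increases until $w_n=c_0$, and $w_n\ge c_0$ thereafter. At that level $\beta\ge L^2$. Hence

$$b_t=\min(\beta_t,L^2)$$

is nondecreasing for $t\ge t_0$, and eventually equals $L^2$.

Inequality (14) says that $\frac d{du}\sqrt{R_u}\ge ce^u|F_u|/\Lambda(\beta_u)$. Integrating gives

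$$\ell_s\le Cb_t^2\sqrt{R_s}\qquad\text{for }s\le t,\ t\ge t_0.\tag{16}$$

**Step 3: bounded scales.** We claim that there is an absolute constant $B_1\ge B_0$ such that, for each fixed $B$ and all large $n$,

$$\chi^*(t)\le\tfrac12\beta_t^{-1/3}\qquad\text{whenever }B_1\le\beta_t\le B.\tag{17}$$

For $u,v\le t$, Lemma A.1(a) gives $\kappa(u,v)\le2|F_u||F_v|e^{-|y_u-y_v|^2/2}$. Fix $s\le t$, and let $s'=\max(s,t_0)$. Let $v_*$ be the last time in $[s',t]$ with $\beta_{v_*}\le\beta_{s'}+\sqrt{\beta_t}$.

Pairs with $u\le s$ and $v>v_*$ have $|y_u-y_v|^2\ge\beta_t$. By (16), they contribute at most $C\beta_t^4e^{-\beta_t/2}$ to $\chi(s,t)$.

The other pairs have measure $\langle H_s,H_{v_*}-H_s\rangle\le\sqrt{R_s}(\sqrt{R_{v_*}}-\sqrt{R_s})$. By (15),

$$\sqrt{R_{v_*}}-\sqrt{R_s}\le\sqrt{R_{t_0}}+\int_{s'}^{v_*}2Te^v\dot\beta_v\,dv\le Te^t\big(B_0+2\sqrt{\beta_t}\big).$$

Therefore $\chi^*(t)\le(B_0+2\sqrt{\beta_t})/\beta_t+C\beta_t^4e^{-\beta_t/2}$. The constants do not depend on $B$, so (17) follows.

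**Step 4: all scales.** We show that $\chi^*(t)<b_t^{-1/3}$ whenever $\beta_t\ge B_1$. Take $B$ to be a sufficiently large absolute constant, and suppose that equality first occurs at time $t$. By (17), $b:=b_t>B$. Put $\delta=b^{-1/3}/4$.

If $v\le t$ and $\beta_v\ge\delta\beta_t$, then $b_v\ge b^{2/3}/4\ge B_1$. By the choice of $t$,

$$\chi^*(v)^2\le(b^{2/3}/4)^{-2/3}\le\delta/8.$$

So Lemma C.1 applies. As $L\ge\sqrt b$, we have $\delta\min(\delta^2b^2,L/2)\ge b^{1/6}/64$. Lemma A.1(b) and (16) now give

$$\chi^*(t)\le\tfrac12b^{-1/3}+Cb^4e^{-cb^{1/6}}<b^{-1/3},$$

which is a contradiction.

Once $w_n$ reaches $c_0$, we have $b_t=L^2$, so every later time is regular. Here $\theta=0$, so $w_-=0<c_0$ and $w_+=\pi/\sqrt3$. The proof of Part 1 of Theorem 3.2 applies from that time onwards. It shows that Q-Learning wanders and that $TSW_n\to\pi/\sqrt3$. □
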